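# Fragility-preserving approximation of robust satisficing single machine scheduling with deterministic release time: a 1 + 1/e + ε algorithm and matching NP-hardness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust satisficing; Single machine scheduling; Release time; Linear decision rule; Hardness of approximation

## Abstract

In this paper, we determine how well the robust satisficing scheduling model of Zhang and Chen (2024) with deterministic release times can be approximated. The objective is the total completion time, and the processing times are described by samples and interval supports. An α-approximate sequence meets α times the target with a fragility no larger than the optimal fragility at the original target. We show that the linear decision rule proposed for this model has worst-case factor exactly 2. We then give a deterministic algorithm with factor 1 + 1/e + ε that runs in polynomial time for every fixed ε > 0. This factor is the best possible unless P = NP. When the number of samples is part of the input, every factor below 1 + 1/e is NP-hard to achieve, even if all release times and sampled processing times are 0 or 1. This lower bound requires the fragility to be preserved. Without that requirement, we show that some constant factor greater than 1 remains NP-hard.

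## 1. Introduction

Production sequences are often fixed before the processing times are known. When jobs have release times, a good sequence places work in the periods during which the machine would otherwise wait. How much work fits into these periods depends on the joint distribution of the processing times, which is usually known only through historical data.

Zhang and Chen (2024) address this problem with the robust satisficing framework of Long et al. (2023). The decision-maker states a target for the expected total completion time. The model then minimizes the *fragility*, that is, the largest excess over the target per unit of Wasserstein distance from the empirical distribution. For deterministic release times, Zhang and Chen obtain an exact mixed-integer linear program. They also obtain a faster one from the linear decision rule (LDR), which they recommend on the basis of numerical experiments.

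Two questions remain: how much can the LDR lose, and how much must any efficient method lose? The deterministic problem does not settle the second question, because it has a polynomial-time approximation scheme (Afrati et al., 1999).

We answer both questions for the model with deterministic release times. We measure the loss by the factor by which the target must be raised so that the fragility does not increase. Our results are the following.

- The worst-case factor of the LDR model is exactly 2, even when its mixed-integer program is solved to optimality (Proposition 1).
- When the number of samples is part of the input, it is NP-hard to achieve any factor below $1+1/e\approx1.368$ (Theorem 1). Even if the fragility is ignored, there is no polynomial-time approximation scheme unless P = NP (Theorem 2).
- For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves the factor $1+1/e+\varepsilon$, for any number of samples and any correlation among the jobs (Theorem 3).

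The lower bound uses a feature particular to satisficing. A fragility of $\kappa$ protects the last $\kappa$ positions against perturbation, so jobs with wide supports compete for these positions. This forces other jobs to run before a release time, and choosing them is a covering problem. The main difficulty for the algorithm is to respect the number of protected positions exactly.

Section 2 reviews related work. Section 3 formulates the model and analyzes the LDR. Sections 4 and 5 present the lower bounds and the algorithm. Section 6 discusses implications, and Section 7 concludes. The Appendix contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vector inequalities are componentwise. All input numbers are nonnegative rationals, and $n\ge2$.

## 2. Literature review

### 2.1. Robust satisficing and robust scheduling

Long et al. (2023) introduced the robust satisficing framework used here. For single machine scheduling with release times, Umang et al. (2014) studied a robust model and Lu and Pei (2022) a moment-based distributionally robust model. The closest work to ours is Zhang and Chen (2024), whose model we use without change. They give no approximation guarantee, and we are not aware of an earlier published approximation threshold for their model.

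### 2.2. Approximation algorithms for total completion time

With known processing times, the problem with release times is NP-hard (Lenstra et al., 1977) and has an approximation scheme (Afrati et al., 1999). Möhring et al. (1999) obtained constant factors for independent random processing times. Their benchmark is the best adaptive policy, whereas ours is the best fixed sequence. Kasperski and Zieliński (2017) and Bosman et al. (2024) studied scenario models without release times. In our model, the release times are the source of difficulty: without them, the problem for a fixed fragility is an assignment problem.

### 2.3. Techniques

Our reductions start from the hardness of Max $k$-cover (Feige, 1998), in the form stated by Kapralov et al. (2013). The constant $1+1/e$ also appears in stochastic extensible bin packing. The product estimate in our rounding step is the one in Sagnol and Schmidt genannt Waldschmidt (2020, Lemma 3.2). Losing a $1/e$ fraction of a covering term while retaining a linear term is in the spirit of Sviridenko et al. (2017).

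We also use three standard devices: threshold coupling (Lovász, 1983), enumeration of geometrically rounded profiles (e.g., Chekuri and Khanna, 2005), and pessimistic estimators (Raghavan, 1988). What we add is a linear program that represents the robust cost by an allocation of idle time, and a rounding of it that preserves the fragility.

## 3. Scheduling problem with deterministic release time

### 3.1. Model formulation

Job $j\in[n]$ has release time $r_j$ and a processing time in $[\underline p_j,\bar p_j]$. Let $\mathcal D$ be the product of these intervals. The data are samples $\hat p^1,\dots,\hat p^M\in\mathcal D$ with mean $\mu$.

A sequence $\sigma$ places job $\sigma(i)$ at position $i$. The *rank* of this job is $w_{\sigma(i)}=n-i+1$. With $\rho_i=\max_{s\le i}r_{\sigma(s)}$, the completion time at position $i$ is

$$
C_i(p)=\max_{s\le i}\Big\{\rho_s+\sum_{l=s}^{i}p_{\sigma(l)}\Big\}. \tag{1}
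$$

Let $Q(\sigma,p)=\sum_iC_i(p)$, and let $\hat Q(\sigma)=\frac1M\sum_mQ(\sigma,\hat p^m)$ be the empirical cost.

Model (RSD) of Zhang and Chen (2024) requires $\mathbb E[Q(\sigma,\tilde p)]-\tau\le\kappa\,\mathbb E\|\tilde p-\hat p\|_1$ for every joint distribution on $\mathcal D\times\mathcal D$ under which $\hat p$ has the empirical distribution. Conditioning on $\hat p$ shows that this is equivalent to $V_\kappa(\sigma)\le\tau$, where

$$
V_\kappa(\sigma)=\frac1M\sum_{m=1}^M\max_{p\in\mathcal D}\big\{Q(\sigma,p)-\kappa\|p-\hat p^m\|_1\big\}. \tag{2}
$$

Since $Q$ is nondecreasing in $p$, the maximum in (2) can be restricted to $\hat p^m\le p\le\bar p$. The function $V_\kappa(\sigma)$ is continuous and nonincreasing in $\kappa$. The model is

$$
\text{(RSD)}\qquad \kappa^*(\tau)=\min_\sigma\kappa_\sigma(\tau),\qquad \kappa_\sigma(\tau)=\min\{\kappa\ge0:V_\kappa(\sigma)\le\tau\},
$$

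with $\min\emptyset=\infty$. We consider targets $\tau>0$ with $\kappa^*(\tau)<\infty$.

**Definition 1.** For $\alpha\ge1$, a sequence $\sigma$ is *$\alpha$-approximate* for the target $\tau$ if $\kappa_\sigma(\alpha\tau)\le\kappa^*(\tau)$, or equivalently, $V_{\kappa^*(\tau)}(\sigma)\le\alpha\tau$.

To separate the effects of release times and processing times, define

$$
c_j^m(w)=w\hat p_j^m+(w-\kappa)^+(\bar p_j-\hat p_j^m),\qquad c_j(w)=\frac1M\sum_mc^m_j(w),
$$

$$
F(\sigma)=\sum_i\rho_i,\qquad P_\kappa(\sigma)=\sum_jc_j(w_j).
$$

**Lemma 1.** *For every $\sigma$ and $\kappa\ge0$,*

$$
\max\{F(\sigma),P_\kappa(\sigma),\hat Q(\sigma)\}\le V_\kappa(\sigma)\le\hat Q(\sigma)+\sum_j(w_j-\kappa)^+(\bar p_j-\mu_j).
$$

In particular, $V_\kappa=\hat Q$ for $\kappa\ge n$, so $\kappa^*(\tau)\le n$ whenever it is finite.

### 3.2. Worst-case performance of the linear decision rule

The LDR uses start times $t_i(p)$ that are affine in $p$. For all $p\in\mathcal D$, they must satisfy $t_i(p)\ge r_{\sigma(i)}$ and, for $i\ge2$, $t_i(p)\ge t_{i-1}(p)+p_{\sigma(i-1)}$. Let $V^{\rm L}_\kappa(\sigma)$ be the least value of (2) over such rules, with $Q(\sigma,p)$ replaced by $\sum_i(t_i(p)+p_{\sigma(i)})$. Model (RSDA) of Zhang and Chen (2024) is (RSD) with $V^{\rm L}_\kappa$ in place of $V_\kappa$.

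**Proposition 1.**

*(a) We have $V_\kappa\le V_\kappa^{\rm L}\le2V_\kappa$. Hence, solving (RSDA) with target $2\tau$ gives a 2-approximate sequence for $\tau$.*

*(b) For every $\alpha\in[1,2)$, there are an instance and a target $\tau$ such that no optimal sequence of (RSDA) with target $\alpha\tau$ is $\alpha$-approximate for $\tau$. In the same instance, for $\kappa=n-1$, every minimizer $\sigma$ of $V^{\rm L}_\kappa$ has $V_\kappa(\sigma)>\alpha\min_{\sigma'}V_\kappa(\sigma')$.*

## 4. Lower bounds for model (RSD)

In this section, we bound what any polynomial-time method can achieve. We use the following known result.

**Lemma 2** (Feige, 1998; see Kapralov et al., 2013, Section 2). *For every $\gamma>0$, there is an integer $g\ge2$ with the following property. Given an integer $k$ and $N=gk$ subsets of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish between two cases.*

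- *YES: some $k$ of the subsets partition $U$.*
- *NO: for every $\ell\le2k$, any $\ell$ of the subsets leave at least a fraction $e^{-\ell/k}-\gamma$ of $U$ uncovered.*

The cited statement has $k$ groups, each containing a constant number of sets. All sets have the same size, and the NO case has $(1-1/k)^\ell$ in place of $e^{-\ell/k}$. Our form follows because instances with bounded $k$ can be solved by enumeration, and an instance whose common set size is not $|U|/k$ cannot be a YES instance.

**Theorem 1.** *Let $1\le\alpha<1+1/e$. Unless P = NP, no polynomial-time algorithm finds an $\alpha$-approximate sequence for every instance of (RSD). This holds even if all release times and sampled processing times belong to $\{0,1\}$ and the support bounds are polynomially bounded integers.*

The proof of Theorem 1 uses the requirement that the fragility does not increase. A smaller loss persists without it.

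**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that minimizing $\hat Q$ within a factor $1+\varepsilon_0$ is NP-hard, even if all release times and sampled processing times belong to $\{0,1\}$. Moreover, given $\tau$ with $\kappa^*(\tau)<\infty$, it is NP-hard to find $\sigma$ with $\kappa_\sigma((1+\varepsilon_0)\tau)<\infty$.*

## 5. Approximation algorithm for model (RSD)

In this section, we match Theorem 1. Section 5.1 groups the positions into batches, Section 5.2 reformulates the cost of a batch assignment, and Section 5.3 rounds the resulting linear program.

Fix a rational $\kappa\in[0,n]$ and $\varepsilon\in(0,1/6]$ with $1/\varepsilon$ an integer. Let $\sigma^*$ minimize $V_\kappa$, and write $V^*=V_\kappa(\sigma^*)$ and $F^*=F(\sigma^*)$.

### 5.1. Batch model

Ordinary geometric rounding of the ranks fails, because moving a job across rank $\kappa$ can be arbitrarily expensive. We therefore round a rank above $\kappa$ relative to its excess over $\kappa$. For a positive integer $w$, define

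$$
d(w)=\begin{cases}w,&w\le\kappa,\\ w-\kappa,&w>\kappa,\end{cases}
\qquad
h(w)=\begin{cases}\min\{w+\lfloor\varepsilon w\rfloor,\lfloor\kappa\rfloor\},&w\le\kappa,\\ w+\lfloor\varepsilon(w-\kappa)\rfloor,&w>\kappa.\end{cases}
$$

Starting from $v=1$, form the *class* $\{v,\dots,h(v)\}$, replace $v$ by $h(v)+1$, and repeat until $[n]$ is covered. Let $\mathcal B$ be the set of right endpoints of the classes.

**Lemma 3.**

*(a) If $w$ lies in the class with right endpoint $b$, then $w\le b\le h(b)\le w+3\varepsilon d(w)$. If $w\le\kappa$, then $h(b)\le\kappa$.*

*(b) We have $|\mathcal B|=O(\varepsilon^{-1}\log n)$ and $\sum_{b\in\mathcal B}(1+\varepsilon)^{b-h(b)}\le3/\varepsilon^2$.*

Let $r_{\max}=\max_jr_j$. Let $\mathcal R$ consist of the numbers $(\varepsilon r_{\max}/n)(1+\varepsilon)^u$, $u=0,1,\dots$, up to the first one that is at least $r_{\max}$.

A *frame* is a list of distinct pairs $(R_k,b_k)\in\mathcal R\times\mathcal B$, $k\in[K]$, with $R_k$ nondecreasing and $b_k$ nonincreasing. Each frame is a subset of a monotone lattice path. Hence $K\le|\mathcal R|+|\mathcal B|$, and there are at most $4^{|\mathcal R|+|\mathcal B|}=(n/\varepsilon)^{O(1/\varepsilon)}$ frames. For a given frame, set

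$$
W_k=h(b_k),\quad W_{K+1}=0,\quad \omega_k=W_k-W_{k+1}\ge0,
$$

$$
\Delta_l=R_l-R_{l-1}\ \ (l\ge2),\qquad F_0=\sum_k\omega_kR_k.
$$

An *assignment* $a\in[K]^n$ puts job $j$ into batch $a_j$. Let $N_k(a)=|\{j:a_j\ge k\}|$ and $c_{jk}=c_j(W_k)$. If the batches are processed in order and batch $k$ is released at $R_k$, then batch $t$ ends at

$$
D_t(a,p)=\max_{s\le t}\Big\{R_s+\sum_{j:\,s\le a_j\le t}p_j\Big\}.
$$

The cost of the assignment is $B(a)=\frac1M\sum_mB^m(a)$, where

$$
B^m(a)=\max_{\hat p^m\le p\le\bar p}\Big\{\sum_t\omega_tD_t(a,p)-\kappa\|p-\hat p^m\|_1\Big\}.
$$

**Proposition 2.**

*(a) If $r_j\le R_{a_j}$ for all $j$ and $N_k(a)\le W_k$ for all $k$, then every sequence $\sigma$ that lists the batches in order has $V_\kappa(\sigma)\le B(a)$.*

*(b) There are a frame and an assignment $a^*$ with $r_j\le R_{a_j^*}$ for all $j$, $N_k(a^*)\le b_k$ for all $k$, and*

$$
B(a^*)\le(1+9\varepsilon)V^*,\qquad F_0\le(1+6\varepsilon)F^*,\qquad\sum_jc_{j,a^*_j}\le\tfrac32V^*.
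$$

The difference between $b_k$ in (b) and $W_k$ in (a) is the room available for rounding. There is no such room at $b_k=\lfloor\kappa\rfloor$.

### 5.2. Exact reformulation of the batch cost

Fix an assignment $a$ and a sample $m$. For $a_j<l\le t\le K$, introduce a variable $y_{jtl}\ge0$. It represents the part of the interval $[R_{l-1},R_l]$ credited to job $j$ when we bound the end of batch $t$. The remaining cost of job $j$ is

$$
\psi^m_j(y)=\max_{\pi\in\{\hat p_j^m,\bar p_j\}}\Big\{\sum_{t\ge a_j}\omega_t\Big(\pi-\sum_{l=a_j+1}^ty_{jtl}\Big)^+-\kappa(\pi-\hat p^m_j)\Big\}.
$$

Note that $\psi_j^m(0)=c_j^m(W_{a_j})$.

**Proposition 3.** *For every $y\ge0$,*

$$
B^m(a)\le F_0+\sum_j\psi_j^m(y)+\sum_t\omega_t\sum_{l=2}^t\Big(\sum_{j:\,a_j<l}y_{jtl}-\Delta_l\Big)^+. \tag{3}
$$

*Moreover, equality holds for some $y\ge0$ with $\sum_{j:a_j<l}y_{jtl}\le\Delta_l$ for all $2\le l\le t$.*

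In (3), the worst case is taken separately for each job. The jobs interact only through the interval lengths $\Delta_l$.

### 5.3. Linear program and rounding

A *guess* consists of a frame, a set $J$ of $\min\{n,\varepsilon^{-4}\}$ jobs, and a batch $k_j$ for each $j\in J$. Let $\theta=\min_{j\in J}c_{j,k_j}$ if $J\ne[n]$, and $\theta=0$ otherwise. A pair $(j,k)$ is *allowed* if $r_j\le R_k$ and one of the following holds:

- $j\in J$ and $k=k_j$;
- $j\notin J$ and $c_{jk}\le\theta$.

For each guess, consider the following program, in which $x\ge0$ and $x_{jk}=0$ unless $(j,k)$ is allowed:

$$
\begin{aligned}
\text{(LP)}\quad\min\ &F_0+\frac1M\sum_{m,j,k}z^m_{jk}+\varepsilon\sum_{j,k}c_{jk}x_{jk}\\
\text{s.t. }&\sum_kx_{jk}=1,&&\forall j,&&(4)\\
&\sum_j\sum_{k'\ge k}x_{jk'}\le b_k,&&\forall k,&&(5)\\
&0\le y^m_{jktl}\le\Delta_lx_{jk},&&\forall m,j,\ k<l\le t,&&(6)\\
&\sum_j\sum_{k<l}y^m_{jktl}\le\Delta_l,&&\forall m,\ 2\le l\le t,&&(7)\\
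&z^m_{jk}\ge\sum_{t\ge k}\omega_t\Big(\pi x_{jk}-\sum_{l=k+1}^ty^m_{jktl}\Big)^+-\kappa(\pi-\hat p_j^m)x_{jk},&&\forall m,j,k,\ \pi\in\{\hat p^m_j,\bar p_j\}.&&(8)
\end{aligned}
$$

The positive parts in (8) can be linearized with auxiliary variables. Constraint (6) ensures that no single job receives more than a whole interval after rounding. Taking $\pi=\hat p_j^m$ in (8) shows that $z\ge0$.

**Proposition 4.** *From a feasible solution of (LP) with value $Z$, one can compute in deterministic polynomial time a sequence $\sigma$ and a number $\Phi$ such that*

$$
V_\kappa(\sigma)\le\Phi\le Z+\frac{F_0}{e}+\frac{3\theta}{\varepsilon^3}.
$$

The rounding draws a batch for each job from $x$. With probability $\varepsilon$, the job draws again and keeps the earlier batch. This bias bounds the expected total violation of the constraints $N_k\le W_k$ by a constant, which can then be repaired cheaply.

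**Algorithm 1** (fixed $\kappa$).

1. Enumerate all guesses and solve (LP) for each.
2. Whenever (LP) is feasible, apply Proposition 4 to an optimal solution.
3. Return the pair $(\sigma,\Phi)$ with the smallest $\Phi$.

**Theorem 3.**

*(a) Algorithm 1 returns a sequence with*

$$
V_\kappa(\sigma)\le\Phi\le(1+18\varepsilon)V^*+\frac{F^*}{e}\le\Big(1+\frac1e+18\varepsilon\Big)V^*.
$$

*(b) Combined with a binary search on $\kappa$, it returns a $(1+1/e+19\varepsilon)$-approximate sequence for (RSD).*

*Both procedures are deterministic. Their running time is $(n/\varepsilon)^{O(\varepsilon^{-4})}$ times a polynomial in the input length.*

Taking $\kappa=n$ in (a) gives the same guarantee for the empirical problem of minimizing $\hat Q$.

## 6. Theoretical and managerial implications

On the theoretical side, the factor 2 of the LDR can be lowered to $1+1/e+\varepsilon$ in polynomial time, and not below $1+1/e$ unless P = NP. Algorithm 1 serves to locate this threshold. Its enumeration is too large for direct use, and we make no claim about its numerical performance. Proposition 1 is a worst-case statement and is consistent with the experiments of Zhang and Chen (2024).

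For the decision-maker, the proofs suggest two observations.

- The LDR can prefer an erratic job to a reliable one with a slightly larger mean. This is costly when the job runs just before the release of many others.
- Apart from the $\varepsilon$ terms, the loss in Theorem 3(a) is $F^*/e$. The guarantee is therefore close to 1 when release times account for a small part of the optimal cost.

## 7. Conclusion

For robust satisficing single machine scheduling with deterministic release times, the threshold for fragility-preserving approximation in polynomial time is $1+1/e$ unless P = NP. The linear decision rule has factor exactly 2.

Two questions remain open here. For the empirical problem, we only place the threshold between $1+\varepsilon_0$ and $1+1/e$. In addition, our reductions use many samples, so they do not exclude an approximation scheme for a fixed number of samples.

## Appendix A. Proofs

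### A.1. Proof of Lemma 1

By (1), $Q(\sigma,p)\ge F(\sigma)$ and $Q(\sigma,p)\ge\sum_jw_jp_j$. Moreover,

$$
\max_{p\in\mathcal D}\Big\{\sum_jw_jp_j-\kappa\|p-\hat p^m\|_1\Big\}=\sum_jc_j^m(w_j). \tag{9}
$$

These facts, together with the choice $p=\hat p^m$ in (2), give the lower bounds. For $p\ge\hat p^m$, (1) gives $Q(\sigma,p)\le Q(\sigma,\hat p^m)+\sum_jw_j(p_j-\hat p_j^m)$. Substituting this into (2) gives the upper bound. ∎

### A.2. Proof of Proposition 1

(a) Feasible start times are no smaller than the earliest ones, so $V_\kappa\le V^{\rm L}_\kappa$. The rule $t_i(p)=\rho_i+\sum_{s<i}p_{\sigma(s)}$ is feasible. By (9) and Lemma 1, its value is $F+P_\kappa\le2V_\kappa$.

Thus the optimal value of (RSDA) with target $2\tau$ is at most $\kappa^*(\tau)$. Since $V_\kappa\le V_\kappa^{\rm L}$, each of its optimal sequences is 2-approximate.

(b) Let $M\ge3$ and $H=M^3$. There are $n=H+2$ jobs.

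- Job 1 has release time 0, support $[0,M]$, and length 1 in every sample.
- Job 2 has release time 0 and support $[0,M]$. Its length is $M-2$ in one sample and 0 in the others, so $\mu_2=1-2/M$.
- The other $H$ jobs, called *anchors*, have release time 1, support $[0,2H]$, and length 0 in every sample.

By Lemma 1, the sequence (job 1, anchors, job 2) has $V_{n-1}\le\tau:=H+M+2$. Hence $\kappa^*(\tau)\le n-1$. We classify sequences by their first job.

(i) If an anchor is first, then $V^{\rm L}_{n-1}\ge V_{n-1}\ge P_{n-1}\ge2H$.

(ii) If job 2 is first, then no anchor ends before $\max\{1,p_2\}$. Hence $V_\kappa^{\rm L}\ge V_\kappa\ge\hat Q\ge(2-3/M)H$ for all $\kappa$.

(iii) If job 1 is first, then the start time of each anchor satisfies $t_i(p)\ge\max\{1,p_1\}$ on $\mathcal D$. The vector $\mu$ is a convex combination, with weights $1/M$ and $1-1/M$, of the vectors obtained by replacing $\mu_1$ with $M$ and with 0. Since $t_i$ is affine, $t_i(\mu)\ge2-1/M$. Choosing $p=\hat p^m$ for each sample gives $V^{\rm L}_\kappa\ge(2-1/M)H$ for all $\kappa$.

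Take $M$ so large that $\alpha\tau<(2-3/M)H$. Model (RSDA) with target $\alpha\tau$ is feasible, because putting all anchors first gives $V_n^{\rm L}\le F+P_n\le H+5\le\tau$. By (ii) and (iii), each of its feasible sequences starts with an anchor. By (i), such a sequence is not $\alpha$-approximate.

Finally, the sequence (job 2, anchors, job 1) has

$$
V^{\rm L}_{n-1}\le F+P_{n-1}\le(2-2/M)H+M+3<(2-1/M)H.
$$

By (i) and (iii), every minimizer of $V^{\rm L}_{n-1}$ starts with job 2. By (ii), it has $V_{n-1}>\alpha\tau\ge\alpha\min_{\sigma'}V_{n-1}(\sigma')$. ∎

### A.3. Proofs of Theorems 1 and 2

Both proofs use the same construction. Take sets $S_1,\dots,S_N\subseteq U$ from Lemma 2 and a positive integer $H$. There is one sample for each element $m\in U$, and there are $n=N+H$ jobs.

- *Set job* $j\in[N]$ has release time 0 and support $[0,1]$. Its length in sample $m$ is 1 if $m\in S_j$, and 0 otherwise. Thus $\mu_j=1/k$.
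- Each of $H$ *anchors* has release time 1, support $[0,2H]$, and length 0 in every sample.

For $I\subseteq[N]$, let $u(I)$ be the fraction of $U$ not covered by the sets $S_j$, $j\in I$. Since the sampled lengths are 0 or 1,

$$
\frac1M\sum_m\Big(1-\sum_{j\in I}\hat p_j^m\Big)^+=u(I),\qquad
\frac1M\sum_m\max\Big\{1,\sum_{j\in I}\hat p^m_j\Big\}=\frac{|I|}k+u(I). \tag{10}
$$

*Proof of Theorem 1.* We may assume that $\alpha$ is rational. Choose a rational $\gamma>0$ with $\alpha(1+\gamma)<1+1/e-\gamma$. Set $H=\lceil2N^2/\gamma\rceil$, $\tau=(1+\gamma)H$ and $\kappa_0=n-k$.

In the YES case, schedule the $k$ jobs of the partition first, then the anchors, and then the other set jobs. In every sample, the anchors end at time 1 and each set job ends by time $N$. Only the first $k$ jobs have rank above $\kappa_0$. Lemma 1 gives $V_{\kappa_0}\le H+N^2+k^2\le\tau$, so $\kappa^*(\tau)\le\kappa_0$.

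An $\alpha$-approximate sequence $\sigma$ therefore satisfies $V_{\kappa_0}(\sigma)\le\alpha\tau<2H$. An anchor in one of its first $k$ positions would give $P_{\kappa_0}(\sigma)\ge2H$. Hence its first $k$ jobs form a set $I\subseteq[N]$. All anchors follow these jobs, so (10) gives $V_{\kappa_0}(\sigma)\ge\hat Q(\sigma)\ge H(1+u(I))$. Consequently,

$$
u(I)\le\alpha(1+\gamma)-1<1/e-\gamma .
$$

In the NO case, no set $I$ of size $k$ has this property. We can thus distinguish the two cases by running the algorithm for its polynomial time bound and inspecting the first $k$ jobs of its output. ∎

*Proof of Theorem 2.* Take $\gamma=1/10$ and $H=k$. For any sequence, let $I$ be the set of jobs before the first anchor, and let $x=|I|/k$. The machine can be idle only just before that anchor. By (10),

$$
\hat Q=\sum_jw_j\mu_j+u(I)(n-|I|)\ \ge\ T+k\big[x+u(I)(1+g-x)\big], \tag{11}
$$

where $T=N(N+1)/(2k)\le g^2k$. Equality holds if the anchors are consecutive. Hence $\min\hat Q\le T+k$ in the YES case.

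In the NO case, the bracket in (11) is at least $3/2$ if $x\ge3/2$. If $x<3/2$, then $1+g-x\ge3/2$, and the bracket is at least

$$
x+\tfrac32(e^{-x}-\gamma)\ge1+\ln\tfrac32-\tfrac3{20}>\tfrac54 .
$$

Thus $\min\hat Q>T+5k/4\ge(1+\varepsilon_0)(T+k)$, where $\varepsilon_0=1/(4g^2+4)$. This proves the first statement. The second follows with $\tau=T+k$, because $\kappa_\sigma(\tau')$ is finite exactly when $\hat Q(\sigma)\le\tau'$. ∎

### A.4. Proof of Lemma 3

(a) The function $h$ is nondecreasing and satisfies $h(w)\ge w$. It maps each of the ranges $w\le\kappa$ and $w>\kappa$ into itself, and $d(h(w))\le(1+\varepsilon)d(w)$. If $w$ lies in the class $\{v,\dots,b\}$, then $b=h(v)\le h(w)$. Therefore

$$
h(b)\le h(h(w))\le w+\big((1+\varepsilon)^2-1\big)d(w)\le w+3\varepsilon d(w),
$$

and $h(h(w))\le\kappa$ if $w\le\kappa$.

(b) Consecutive left endpoints $v<v'$ in the same range satisfy $d(v')\ge\max\{(1+\varepsilon)d(v),d(v)+1\}$. This bounds $|\mathcal B|$.

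Call $b\in\mathcal B$ *capped* if $h(b)-b\ne\lfloor\varepsilon d(b)\rfloor$. A capped endpoint either equals $\lfloor\kappa\rfloor$ or is followed by the endpoint $\lfloor\kappa\rfloor$. So at most two endpoints are capped. For each integer $u\ge0$, at most $2/\varepsilon$ positive integers $b$ have $\lfloor\varepsilon d(b)\rfloor=u$. The sum is therefore at most

$$
2+\frac2\varepsilon\sum_{u\ge0}(1+\varepsilon)^{-u}=2+\frac{2(1+\varepsilon)}{\varepsilon^2}\le\frac3{\varepsilon^2}.\qquad∎
$$

### A.5. Proof of Proposition 2

Set $D_0=0$. Then $D_k=\max\{D_{k-1},R_k\}+\sum_{j:a_j=k}p_j$, and summation by parts gives

$$
\sum_t\omega_tD_t=\sum_kW_k(D_k-D_{k-1}). \tag{12}
$$

(a) By induction on $k$, every job of batch $k$ ends by time $D_k$. Hence, for every $p$,

$$
Q(\sigma,p)\le\sum_jD_{a_j}=\sum_kN_k(a)(D_k-D_{k-1})\le\sum_t\omega_tD_t .
$$

Subtracting the penalty, maximizing and averaging gives $V_\kappa(\sigma)\le B(a)$.

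(b) Number the jobs in the order of $\sigma^*$, so that $w_i=n-i+1$. Let $\rho_i'$ be the least element of $\mathcal R$ that is at least $\rho_i$. Then $\rho_i'\le(1+\varepsilon)\rho_i+\varepsilon r_{\max}/n$. Since $r_{\max}\le F^*$, we have $F':=\sum_i\rho'_i\le(1+2\varepsilon)F^*$.

Take as batches the maximal runs of positions on which both $\rho_i'$ and the class of $w_i$ are constant. Let $R_k$ be the value of $\rho'_i$ on run $k$, and let $b_k$ be the right endpoint of its class. This defines a frame and an assignment $a^*$ with $r_j\le R_{a_j^*}$. The number $N_k(a^*)$ is the rank of the first job of batch $k$, so it is at most $b_k$.

Let $C_i'$ be given by (1) with $\rho'$ in place of $\rho$, and put $C'_0=\rho'_0=0$. Then

$$
\sum_iC'_i\le Q(\sigma^*,p)+2\varepsilon F^*,\qquad 0\le C_i'-C'_{i-1}\le\rho'_i-\rho'_{i-1}+p_i .
$$

Write $\eta_i=W_{a_i^*}-w_i$. By Lemma 3(a), $0\le\eta_i\le3\varepsilon d(w_i)\le3\varepsilon w_i$. Since $D_k$ equals $C'_i$ at the last position of batch $k$, (12) gives

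$$
\sum_t\omega_tD_t=\sum_i(w_i+\eta_i)(C_i'-C'_{i-1})\le Q(\sigma^*,p)+2\varepsilon F^*+3\varepsilon F'+3\varepsilon\sum_id(w_i)p_i. \tag{13}
$$

Here we used $\sum_iw_i(C'_i-C'_{i-1})=\sum_iC'_i$ and $\sum_iw_i(\rho'_i-\rho'_{i-1})=F'$.

Increasing $p_i$ raises $\sum_t\omega_tD_t$ at a rate of at most $W_{a^*_i}$, which is at most $\kappa$ when $w_i\le\kappa$. So $B^m(a^*)$ has a maximizer with $p_i=\hat p^m_i$ whenever $w_i\le\kappa$. At this maximizer, $d(w_i)p_i\le c_i^m(w_i)$ for every $i$, because

$$
c_i^m(w)=w\hat p^m_i\ \text{ for }w\le\kappa,\qquad c^m_i(w)=\kappa\hat p_i^m+(w-\kappa)\bar p_i\ \text{ for }w>\kappa. \tag{14}
$$

Subtract the penalty in (13) and average over $m$. By Lemma 1 and $\varepsilon\le1/6$,

$$
B(a^*)\le V^*+2\varepsilon F^*+3\varepsilon(1+2\varepsilon)F^*+3\varepsilon P_\kappa(\sigma^*)\le(1+9\varepsilon)V^*.
$$

Next, $F_0=\sum_i(w_i+\eta_i)(\rho_i'-\rho'_{i-1})\le(1+3\varepsilon)F'\le(1+6\varepsilon)F^*$. Finally, (14) and Lemma 3(a) give $c_i(w_i+\eta_i)\le(1+3\varepsilon)c_i(w_i)$. Summing over $i$ gives $\sum_ic_{i,a_i^*}\le\frac32V^*$. ∎

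### A.6. Proof of Proposition 3

We omit the superscript $m$, and write $Y_{jt}=\sum_{l=a_j+1}^ty_{jtl}$ and $\delta_j=\bar p_j-\hat p_j$.

*The inequality.* Let $O_t=\sum_{l=2}^t(\sum_{j:a_j<l}y_{jtl}-\Delta_l)^+$. Fix $s\le t$. Jobs with $a_j\ge s$ have variables only for $l>s$, so

$$
\sum_{j:\,s\le a_j\le t}Y_{jt}\le\sum_{l=s+1}^t\Delta_l+O_t=R_t-R_s+O_t .
$$

Using $p_j\le Y_{jt}+(p_j-Y_{jt})^+$ and maximizing over $s$, we obtain

$$
D_t(a,p)\le R_t+O_t+\sum_{j:\,a_j\le t}(p_j-Y_{jt})^+ .
$$

Multiply by $\omega_t$, sum over $t$, and subtract $\kappa\sum_j(p_j-\hat p_j)$. The resulting upper bound is separable and convex in $p$, so each term is maximized at $\hat p_j$ or $\bar p_j$. This proves (3).

*Equality.* Indices $t$ with $\omega_t=0$ do not affect (3). We set their variables to zero and omit them from all sums over $t$.

Let $v$ be the minimum of $F_0+\sum_j\psi_j(y)$ over $y\ge0$ with $\sum_{j:a_j<l}y_{jtl}\le\Delta_l$. It suffices to show that $v\le B^m(a)$. By linear programming duality, there are multipliers $\lambda_{tl}\ge0$ such that

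$$
v=F_0-\sum_t\omega_t\sum_{l=2}^t\lambda_{tl}\Delta_l+\sum_jv_j,\qquad v_j=\min_{y_j\ge0}\Big\{\psi_j(y)+\sum_{t,l}\omega_t\lambda_{tl}y_{jtl}\Big\}.
$$

For $k\le t$, define $\Lambda_{tk}=\min\{1,\lambda_{t,k+1},\dots,\lambda_{tt}\}$. Then $\Lambda_{tk}$ is nondecreasing in $k$, $\Lambda_{tt}=1$, and $\Lambda_{t,l-1}\le\lambda_{tl}$.

Fix $j$ and let $k=a_j$. Restricting each $y_{jtl}$ to $[0,\bar p_j]$ gives

$$
v_j\le\min_{y_j}\max_{q\in[0,1]}\Big\{\sum_{t\ge k}\omega_t\Big[q(\bar p_j-Y_{jt})^++(1-q)(\hat p_j-Y_{jt})^++\sum_l\lambda_{tl}y_{jtl}\Big]-\kappa q\delta_j\Big\}.
$$

The expression is continuous, convex in $y_j$ and linear in $q$, and both domains are compact and convex. We may therefore exchange the minimum and the maximum.

For fixed $q$, the bracket for $t$ can be made equal to $\Lambda_{tk}\hat p_j+\min\{\Lambda_{tk},q\}\delta_j$, as follows. If $\Lambda_{tk}=1$, set all its variables to zero. Otherwise, choose $l\in\{k+1,\dots,t\}$ with $\lambda_{tl}=\Lambda_{tk}$. Set $y_{jtl}=\hat p_j$ if $q\le\Lambda_{tk}$ and $y_{jtl}=\bar p_j$ if $q>\Lambda_{tk}$, and set its other variables to zero. Hence there are numbers $q_j\in[0,1]$ with

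$$
v\le\sum_t\omega_t\Big[R_t-\sum_{l=2}^t\Lambda_{t,l-1}\Delta_l+\sum_{j:\,a_j\le t}\big(\Lambda_{t,a_j}\hat p_j+\min\{\Lambda_{t,a_j},q_j\}\delta_j\big)\Big]-\kappa\sum_jq_j\delta_j. \tag{15}
$$

Let $\zeta$ be uniform on $(0,1)$. Set $p_j=\bar p_j$ if $\zeta\le q_j$, and $p_j=\hat p_j$ otherwise. Let $s_t=\min\{k\le t:\zeta\le\Lambda_{tk}\}$. For $k\le t$, we have $s_t\le k$ exactly when $\zeta\le\Lambda_{tk}$. The right-hand side of (15) therefore equals

$$
\mathbb E\Big[\sum_t\omega_t\Big(R_{s_t}+\sum_{j:\,s_t\le a_j\le t}p_j\Big)-\kappa\|p-\hat p\|_1\Big].
$$

For every $\zeta$, the quantity inside the expectation is at most $B^m(a)$. ∎

### A.7. Proof of Proposition 4

*Step 1: sampling.* For each job $j$, draw $A_j$ and $A'_j$ from the distribution $(x_{jk})_k$, and draw a Bernoulli variable $\xi_j$ with mean $\varepsilon$. All draws are independent. Set $a_j^0=\min\{A_j,A'_j\}$ if $\xi_j=1$, and $a^0_j=A_j$ otherwise.

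Let $q_{jk}=\sum_{k'\ge k}x_{jk'}$. Then $\Pr(a_j^0\ge k)=q_{jk}-\varepsilon q_{jk}(1-q_{jk})$. For $q\in[0,1]$, Taylor's theorem gives

$$
(1+\varepsilon)^q\ge1+\varepsilon q-\tfrac12\varepsilon^2q(1-q)\ge1+\varepsilon\big(q-\varepsilon q(1-q)\big).
$$

By independence and (5),

$$
\mathbb E\,(1+\varepsilon)^{N_k(a^0)}\le\prod_j(1+\varepsilon)^{q_{jk}}\le(1+\varepsilon)^{b_k}.
$$

Let $\mathcal K$ consist of $k=1$ and all $k\ge2$ with $b_k<b_{k-1}$, and define

$$
G=\frac1\varepsilon\sum_{k\in\mathcal K}(1+\varepsilon)^{N_k(a^0)-W_k}.
$$

The values $b_k$, $k\in\mathcal K$, are distinct, so Lemma 3(b) gives $\mathbb E\,G\le3/\varepsilon^3$. Since $\nu^+\le(1+\varepsilon)^\nu/\varepsilon$ for every integer $\nu$, we also have $\sum_{k\in\mathcal K}(N_k(a^0)-W_k)^+\le G$.

*Step 2: repair.* Start from $a=a^0$. Suppose that $N_k(a)>W_k$ for some $k\in\mathcal K$. Since $\sum_jq_{jk}\le b_k\le W_k$, some job $j$ with $a_j\ge k$ has $q_{jk}<1$. Move it to a batch $k'<k$ with $x_{jk'}>0$.

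This job is not in $J$, because a job in $J$ always lies in its only allowed batch. Hence $c_{jk'}\le\theta$. The move lowers $N_k$ by one and raises no other count, so the process stops after at most $G$ moves.

The final assignment $a$ uses only allowed pairs and satisfies $N_k(a)\le W_k$ for $k\in\mathcal K$. The inequality extends to all $k$, because $N_k\le N_{k-1}$ and $W_k=W_{k-1}$ for $k\notin\mathcal K$. Let $\sigma$ list the batches of $a$ in order. By Proposition 2(a), $V_\kappa(\sigma)\le B(a)$.

*Step 3: cost.* Define $u_j^{mtl}=y^m_{j,A_j,t,l}/(\Delta_lx_{j,A_j})$ if $A_j<l\le t$ and $\Delta_l>0$, and $u_j^{mtl}=0$ otherwise. By (6) and (7), $u_j^{mtl}\in[0,1]$ and $\sum_j\mathbb E\,u_j^{mtl}\le1$. Put

$$
X^{mtl}=\sum_ju_j^{mtl}-1+\prod_j\big(1-u_j^{mtl}\big).
$$

The product is at least $(1-\sum_ju_j^{mtl})^+$, so $X^{mtl}\ge(\sum_ju_j^{mtl}-1)^+$. With $s=\sum_j\mathbb E\,u_j^{mtl}\in[0,1]$, independence gives

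$$
\mathbb E\,X^{mtl}\le s-1+e^{-s}\le1/e. \tag{16}
$$

Apply (3) to $a$, for each sample $m$, with the following choice of $y$.

- If $a_j=A_j$, take $y_{jtl}=\Delta_lu_j^{mtl}$. By (8), $\psi_j^m(y)\le z^m_{j,A_j}/x_{j,A_j}$.
- If $a_j\ne A_j$, take $y_{jtl}=0$. Then $\frac1M\sum_m\psi_j^m(y)=c_{j,a_j}$. This is at most $\theta$ if $j$ was moved in Step 2, and it equals $\xi_jc_{j,A'_j}$ otherwise.

In both cases $y_{jtl}\le\Delta_lu_j^{mtl}$. Since $z\ge0$, we obtain $B(a)\le\Phi$, where

$$
\Phi=F_0+\sum_j\Big(\frac1M\sum_m\frac{z^m_{j,A_j}}{x_{j,A_j}}+\xi_jc_{j,A'_j}\Big)+\frac1M\sum_m\sum_t\sum_{l=2}^t\omega_t\Delta_lX^{mtl}+\theta G .
$$

The first two terms together have expectation $Z$. By (16) and $\sum_t\omega_t\sum_{l=2}^t\Delta_l\le F_0$, the third has expectation at most $F_0/e$. Therefore $\mathbb E\,\Phi\le Z+F_0/e+3\theta/\varepsilon^3$.

*Step 4: derandomization.* The triples $(A_j,A_j',\xi_j)$ are independent, and each takes at most $2K^2$ values. The function $\Phi$ is a sum of polynomially many products of functions of single triples. Its conditional expectations can thus be computed exactly in polynomial time. Fix the triples one at a time without increasing the conditional expectation, and then perform Step 2. The resulting value of $\Phi$ is at most $\mathbb E\,\Phi$. ∎

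### A.8. Proof of Theorem 3

(a) Take the frame and the assignment $a^*$ of Proposition 2(b). Let $J$ consist of the $\min\{n,\varepsilon^{-4}\}$ jobs with the largest values $c_{j,a_j^*}$, and let $k_j=a_j^*$. For this guess, all pairs $(j,a_j^*)$ are allowed, and $\theta\le\frac32\varepsilon^4V^*$.

Let $x$ be the incidence vector of $a^*$. For each $m$, take the vector $y$ that gives equality in Proposition 3. Set $y^m_{j,a_j^*,t,l}=y_{jtl}$ and $z^m_{j,a^*_j}=\psi^m_j(y)$, and set all other $y$ and $z$ variables to zero. This solution satisfies (4)–(8), and its value is

$$
B(a^*)+\varepsilon\sum_jc_{j,a_j^*}\le\big(1+\tfrac{21}2\varepsilon\big)V^* .
$$

By Proposition 4 and $F^*\le V^*$, this guess yields

$$
\Phi\le\big(1+\tfrac{21}2\varepsilon\big)V^*+\frac{(1+6\varepsilon)F^*}{e}+\tfrac92\varepsilon V^*\le(1+18\varepsilon)V^*+\frac{F^*}e .
$$

The returned pair has a value of $\Phi$ that is no larger, and it satisfies $V_\kappa(\sigma)\le\Phi$. There are at most $(n/\varepsilon)^{O(1/\varepsilon)}(nK)^{\varepsilon^{-4}}$ guesses. Each linear program has $O(MnK^3)$ variables and constraints.

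(b) Let $\beta=1+1/e+18\varepsilon$ and $\kappa^*=\kappa^*(\tau)$. Say that $\kappa$ is *accepted* if Algorithm 1 returns $\Phi\le\beta\tau$. By (a), every rational $\kappa\in[\kappa^*,n]$ is accepted.

Start with $\underline\kappa=0$ and $\bar\kappa=n$. At each step, the midpoint replaces $\bar\kappa$ if it is accepted, and replaces $\underline\kappa$ otherwise. Throughout, $\bar\kappa$ is accepted and $\underline\kappa\le\kappa^*$. Stop when

$$
\bar\kappa-\underline\kappa\le\frac{\varepsilon\tau}{1+\sum_j\bar p_j},
$$

which takes polynomially many steps. Return the sequence $\sigma$ found at $\bar\kappa$. Since $\|p-\hat p^m\|_1\le\sum_j\bar p_j$ on $\mathcal D$,

$$
V_{\kappa^*}(\sigma)\le V_{\bar\kappa}(\sigma)+(\bar\kappa-\kappa^*)^+\sum_j\bar p_j\le(\beta+\varepsilon)\tau .
$$

Thus $\sigma$ is $(1+1/e+19\varepsilon)$-approximate. ∎

## References

Afrati, F., Bampis, E., Chekuri, C., Karger, D., Kenyon, C., Khanna, S., Milis, I., Queyranne, M., Skutella, M., Stein, C., Sviridenko, M., 1999. Approximation schemes for minimizing average weighted completion time with release dates. In: Proc. 40th FOCS, pp. 32–43.

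Bosman, T., van Ee, M., Ergen, E., Imreh, C., Marchetti-Spaccamela, A., Skutella, M., Stougie, L., 2024. Total completion time scheduling under scenarios. arXiv:2402.19259.

Chekuri, C., Khanna, S., 2005. A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35 (3), 713–728.

Feige, U., 1998. A threshold of ln n for approximating set cover. J. ACM 45 (4), 634–652.

Kapralov, M., Post, I., Vondrák, J., 2013. Online submodular welfare maximization: Greedy is optimal. In: Proc. 24th SODA. arXiv:1204.1025.

Kasperski, A., Zieliński, P., 2017. Risk averse single machine scheduling: Complexity and approximation. arXiv:1712.03371.

Lenstra, J.K., Rinnooy Kan, A.H.G., Brucker, P., 1977. Complexity of machine scheduling problems. Ann. Discrete Math. 1, 343–362.

Long, D.Z., Sim, M., Zhou, M., 2023. Robust satisficing. Oper. Res. 71 (1), 61–82.

Lovász, L., 1983. Submodular functions and convexity. In: Mathematical Programming: The State of the Art. Springer, pp. 235–257.

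Lu, H., Pei, Z., 2022. Single machine scheduling with release dates: A distributionally robust approach. European J. Oper. Res.

Möhring, R.H., Schulz, A.S., Uetz, M., 1999. Approximation in stochastic scheduling: The power of LP-based priority policies. J. ACM 46 (6), 924–942.

Raghavan, P., 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. J. Comput. System Sci. 37 (2), 130–143.

Sagnol, G., Schmidt genannt Waldschmidt, D., 2020. Stochastic extensible bin packing. arXiv:2002.00060.

Sviridenko, M., Vondrák, J., Ward, J., 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. 42 (4), 1197–1218.

Umang, N., Erera, A.L., Bierlaire, M., 2014. The robust single machine scheduling problem with uncertain release and processing times. arXiv:1411.7101.

Zhang, X., Chen, D., 2024. Target-oriented robust satisficing models for the single machine scheduling problems with release time. Comput. Oper. Res. 167, 106642.
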